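# Cutting Plane Algorithms are Exact Precisely When the Objective is Monotone or Concave on Every Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bui, Spiers and Loxton proved that unmodified tangent planes maximise a sum of Euclidean distances over any binary feasible set, although this objective is not concave. This paper determines which objectives share that property. For a continuously differentiable function with closed superlevel sets, the cutting plane algorithm is exact on every finite feasible set if and only if the function is monotone or concave on every line. The class is large: every logarithmically homogeneous self-concordant barrier $F$ with parameter $\nu>1$ gives the nonconcave member $\exp(-F/(\nu-1))$. The Euclidean objective is extremal in it. Apart from concave functions and functions of one linear form, its members grow at most quadratically, and its only polynomials are quadratics with one positive eigenvalue. For binary programs, we reduce the standard eigenvalue penalty under arbitrary constraints and prove a converse to the Euclidean theorem. We also show that $N$ nonconcave tangents can replace order $N^2$ cuts of any concave rescaling of the objective, but never more.

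**Keywords:** cutting plane methods; generalised concavity; Euclidean distance matrix; self-concordant barriers; nonlinear binary optimisation

## 1. Introduction

In this paper, we determine the objectives for which unmodified tangent planes solve

$$\max\ f(x)\quad\text{s.t.}\quad x\in\mathcal K \tag{P}$$

for every nonempty finite set $\mathcal K$. Here $f$ is continuously differentiable on an open convex set $\Omega\subset\mathbb R^n$ containing $\mathcal K$, and its tangent at $y$ is

$$h(x,y):=f(y)+\langle\nabla f(y),x-y\rangle .$$

The cutting plane algorithm (Kelley, 1960; Westerlund and Pettersson, 1995) maximises the minimum of the tangents collected so far, and then adds the tangent at the maximiser. Its usual proof of correctness needs $f$ to be concave.

Bui et al. (2023) found a nonconcave objective for which the algorithm is still exact. In their *Euclidean max-sum problem*, $f(x)=\frac12\langle Qx,x\rangle$ with $q_{ij}=\|v_i-v_j\|$, and $\mathcal K$ consists of the nonzero binary points of a polyhedron. Some tangents of $f$ underestimate the optimum, but the algorithm never generates them. Their proof uses the fact that $Q$ has one positive eigenvalue. We ask which functions, quadratic or not, have this protection.

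Convexity of the superlevel sets is not enough. Consider $f(x)=x_1x_2x_3$ on the points

$$(1,1,7),\qquad(4,4,4),\qquad(7,7,1),$$

whose values are $7$, $64$ and $49$. The third point has the largest coordinate sum, and its tangent overestimates the optimum. Started there, the algorithm moves to the first point, whose tangent values the optimum at only $46$. It then stops with the answer $49$. Yet we shall see that it is exact on every finite subset of the open orthant for $\sqrt{x_1x_2x_3}$, which is not concave either.

The difference is visible on lines. Along $(t,t,8-t)$ the product is neither monotone nor concave. Theorem 4 shows that, for functions with closed superlevel sets, such a line always causes a failure and is the only possible cause. Theorem 5 shows that quadratic forms with one positive eigenvalue are extremal among the exact objectives. Theorem 7 places these forms in a family indexed by the barriers of interior-point theory.

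Earlier cutting plane methods for generalised concave functions modify the cuts (Plastria, 1985; Westerlund and Pörn, 2002). For unmodified cuts, Bui et al. (2022) give sufficient conditions on binary programs. Spiers et al. (2022) use the concavity of distance sums at fixed cardinality, which Cevallos et al. (2016) had used for approximation. The role of a single positive eigenvalue in quasiconcave quadratics is classical (Martos, 1969). We know of no earlier characterisation of exactness.

Two of our ingredients have appeared in other settings. Serre (2018, Proposition 1.2) showed that $\det^{1/(d-1)}$ on $d\times d$ positive semidefinite matrices is concave in singular directions, and that this exponent is sharp. The barrier inequality in Theorem 7 is a form of Hildebrand (2021, Corollary 3.3). Neither result concerns cutting planes.

Section 2 characterises the exact objectives, bounds their growth and constructs examples. Section 3 applies these ideas to three classes of binary programs.

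## 2. Exact objectives

We study the following form of the repeated integer programming method of Bui et al. (2023).

> **Algorithm 1** (with starting vector $c\ne0$).
>
> Take $x^0\in\arg\max_{x\in\mathcal K}\langle c,x\rangle$. For $k=1,2,\dots$:
>
> 1. Put $\theta_k(x):=\min_{j<k}h(x,x^j)$ and take $x^k\in\arg\max_{x\in\mathcal K}\theta_k(x)$.
> 2. If $\theta_k(x^k)\le\max_{j\le k}f(x^j)$, stop and return the best iterate.

The algorithm stops at the latest when an iterate repeats. We call $f$ *exact* if the output is optimal for every finite $\mathcal K\subset\Omega$, every nonzero $c$ of the form $\nabla f(w)$ with $w\in\Omega$, and every way of breaking ties.

Bui et al. (2023) take $c=e:=(1,\dots,1)$. For distinct locations this is the gradient at $Q^{-1}e$, a point of the convex cone $\{x:f(x)>0,\ \langle e,x\rangle>0\}$.

### 2.1. Monotone and concave directions

The first lemma isolates the argument of Bui et al. (2023, Proposition 4). It uses the following condition.

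> **(V)** If $x\in\mathcal K$ and $z\in\operatorname{conv}\mathcal K$ satisfy $\max\{f(x),h(z,x)\}<f(z)$, then $\langle g,z-x\rangle>0$ for $g=c$ and for every nonzero $g=\nabla f(y)$ with $y\in\mathcal K$.

**Lemma 1.** *If* (V) *holds, then Algorithm 1 solves* (P).

*Proof.* Let $z$ be optimal, and suppose that no iterate is. We show by induction that $h(z,x^k)\ge f(z)$.

A violation at $k=0$ gives $\langle c,z-x^0\rangle>0$, contrary to the choice of $x^0$. For $k\ge1$ and $j<k$, the inequalities $h(z,x^j)\ge f(z)>f(x^j)$ show that $\nabla f(x^j)\neq0$. A violation at $k$ therefore gives $h(z,x^j)>h(x^k,x^j)$ for all $j<k$. Then $\theta_k(z)>\theta_k(x^k)$, contrary to the choice of $x^k$.

It follows that $\theta_k(x^k)\ge\theta_k(z)\ge f(z)$ at every iteration. The algorithm never stops, which is a contradiction. ∎

To describe the failures, call $(x,z)\in\Omega^2$ a *rising pair* if

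$$f(x)<h(z,x)<f(z)\qquad\text{and}\qquad\langle\nabla f(z),z-x\rangle>0 .$$

Rising pairs form an open set. Throughout, the behaviour of $f$ on a line refers to the part of the line in $\Omega$.

**Lemma 2.** *If $t>0$ and $\langle\nabla f(z),u\rangle>\max\{0,\langle\nabla f(z-tu),u\rangle\}$, then $(z-ru,z)$ is a rising pair for some $r\in(0,t)$. Every line on which $f$ is not concave contains a rising pair.*

*Proof.* Let $\varphi(s)=f(z+su)$ and choose $m$ with $\max\{0,\varphi'(-t)\}<m<\varphi'(0)$. Let $-r$ be the last point of $[-t,0]$ at which $\varphi'=m$. Then $\varphi'>m$ on $(-r,0]$, so $\varphi(-r)<\varphi(-r)+mr<\varphi(0)$.

If a restriction $\psi$ of $f$ to a line is not concave, then $\psi'(s)<\psi'(s')$ for some $s<s'$. When $\psi'(s')>0$, apply the first claim at $s'$. Otherwise $\psi'(s)<0$, and it applies at $s$ with the direction reversed. ∎

**Lemma 3.** *Let $(x,z)$ be a rising pair such that $\langle c,z-x\rangle<0$ and $\nabla f(x),\nabla f(z)$ are linearly independent. Then some $y\in\Omega$ satisfies*

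$$\max\{\langle c,y\rangle,\langle c,z\rangle\}<\langle c,x\rangle,\qquad f(x)<h(z,x)<h(y,x)<f(y)<f(z). \tag{1}$$

*Whenever* (1) *holds, Algorithm 1 fails on $\{x,y,z\}$.*

*Proof.* Choose $v$ with $\langle\nabla f(x),v\rangle>0>\langle\nabla f(z),v\rangle$, and put $y=z+\varepsilon v$ for small $\varepsilon>0$. Under (1), the algorithm takes $x^0=x$ and $x^1=y$, and then stops. ∎

Define the closed convex cone of *monotone directions* by

$$C:=\{u\in\mathbb R^n:\langle\nabla f(y),u\rangle\ge0\text{ for all }y\in\Omega\}.$$

A *ridge function* is a function of a single linear form. We call $f$ *closed* if every set $S(z):=\{x\in\Omega:f(x)\ge f(z)\}$ is closed in $\mathbb R^n$. This holds if $\Omega=\mathbb R^n$, or if $f$ is continuous on $\mathbb R^n$ and $\Omega$ is a component of $\{f>\alpha\}$. For closed $f$,

$$\text{a ray from }z\text{ that leaves }S(z)\text{ contains a point of }\Omega\text{ where }f<f(z). \tag{2}$$

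Otherwise its intersection with $S(z)$ would be both open and closed in the ray. In particular, $\Omega+C\subset\Omega$.

We can now give the characterisation.

**Theorem 4.** *For closed $f$, the following are equivalent.*

- *(a) $f$ is exact.*
- *(b) $f$ is exact on feasible sets of at most three collinear points.*
- *(c) On every line, $f$ is monotone or concave.*
- *(d) $f$ is concave on every line whose direction is not in $\pm\operatorname{int}C$.*

*Without closedness, (d) still implies (a), and the converse holds if $f$ is real analytic and not a ridge function.*

*Proof.* Assume (d), and let $x,z$ be as in (V). Then $f$ is not concave on their line, and $z-x\notin-C$ because $f(z)>f(x)$. Hence $z-x\in\operatorname{int}C$. Every nonzero gradient is positive on $\operatorname{int}C$, so (V) holds and Lemma 1 gives (a).

Clearly (a) implies (b), and (d) implies (c). We show that each of (b) and (c) implies the following property, and that this property implies (d).

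> $(*)$ $f$ is quasiconcave, and for every rising pair $(x,z)$ the ray $\{z+t(z-x):t\ge0\}$ lies in $S(z)$.

*(c) implies $(*)$.* Monotone and concave functions of one variable are quasiconcave, so $f$ is quasiconcave. On the line of a rising pair, $f$ is not concave. It is therefore nondecreasing in the direction $z-x$, and (2) applies.

*(b) implies $(*)$.* Suppose that $f$ takes a value below $\min\{f(a),f(b)\}$ on a segment $[a,b]$. The mean value theorem gives $x\in(a,b)$ with $f(x)<f(a)$ and $\langle\nabla f(x),b-a\rangle>0$. On $\{a,x\}$, with $c=\nabla f(x)$, the algorithm takes $x^0=x^1=x$ and fails. Hence $f$ is quasiconcave.

Now let $(x,z)$ be a rising pair, put $u=z-x$, and suppose that the ray leaves $S(z)$. Let $y_0$ be its last point in this closed convex set. Then $f(y_0)=f(z)$, and $f<f(z)$ just beyond $y_0$. By the mean value theorem, there are points $y$ on the ray, beyond $y_0$ and arbitrarily close to it, with

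$$h(z,x)<f(y)<f(z),\qquad\langle\nabla f(y),u\rangle<0 .$$

Run the algorithm on $\{x,z,y\}$ with $c=\nabla f(x)$. Since $\langle c,u\rangle>0$, we have $x^0=y$. The tangent at $y$ decreases along $u$, so $x^1=x$. The algorithm continues because $h(x,y)>f(y)>f(x)$. Next,

$$\max\{\theta_2(x),\theta_2(z)\}\le h(z,x)<\min\{f(y),h(y,x)\}=\theta_2(y).$$

Thus $x^2=y$, and the algorithm stops without finding $z$. This contradicts (b).

*$(*)$ implies (d).* A closed convex set containing a ray contains the parallel ray from each of its points (Rockafellar, 1970, Theorem 8.3). Let $(x,z)$ be a rising pair, put $u=z-x$, and suppose that $\langle\nabla f(y),u\rangle<0$ for some $y\in\Omega$.

If $f(y)\le f(z)$, then $S(y)\supset S(z)$ contains the ray from $y$ in direction $u$, contradicting the sign of the derivative.

If $f(y)>f(z)$, then $S(z)$ contains this ray, so $\psi(t)=f(y+tu)$ is bounded below on $[0,\infty)$. As $\psi'(0)<0$, some $t>0$ has $\psi'(t)>\psi'(0)$. Lemma 2, applied at $y$ in direction $-u$, gives a rising pair $(y+ru,y)$. By $(*)$, the set $S(y)\subset S(z)$ contains a ray in direction $-u$. Hence $x=z-u\in S(z)$, contradicting $f(x)<f(z)$.

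Therefore $z-x\in C$ for every rising pair. Since these pairs form an open set, $z-x\in\operatorname{int}C$. Lemma 2 now gives (d).

*The analytic case.* If (d) fails, some rising pair has $z-x\notin\operatorname{int}C$. After perturbing $z$, we have $\langle c,z-x\rangle<0$ for some gradient $c$. If $\nabla f$ were parallel to $\nabla f(x)$ on an open set, analyticity would make $f$ a ridge function. A further perturbation of $z$ therefore makes the two gradients independent, and Lemma 3 shows that $f$ is not exact. ∎

None of these failures relies on a tie. Moreover, for closed pseudoconcave $f$, the failure can occur with a valid first cut. Indeed, the segment $[z,y_0]$ contains values above $f(y_0)$, so pseudoconcavity gives $\langle\nabla f(y_0),u\rangle<0$. Hence $h(z,y)>f(z)$ for $y$ near $y_0$.

### 2.2. Polynomial and homogeneous objectives

A strictly convex parabola that is quasiconcave on an interval is monotone there. By Theorem 4(c), every closed quasiconcave quadratic is therefore exact. The next result shows that no faster growth is possible, and that quadratic growth forces the geometry of the Euclidean case.

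**Theorem 5.** *Let $f$ be closed and exact, but neither concave nor a ridge function, and fix $x\in\Omega$. Then $\operatorname{int}C\ne\emptyset$, and there is a quadratic form $q$ such that*

$$\lim_{t\to\infty}\frac{f(x+tu)}{t^2}=q(u)\qquad\text{for all }u\in\operatorname{int}C .$$

*Either $q=0$, or $q$ has exactly one positive eigenvalue and $\{q>0\}=\operatorname{int}C\cup(-\operatorname{int}C)$.*

*Proof.* Since $f$ is not concave, Theorem 4(d) gives $\operatorname{int}C\neq\emptyset$. Both $\Omega$ and $f$ are invariant under the subspace $C\cap(-C)$. Factoring it out, we may assume that $C$ is pointed. The remaining dimension is at least two, because $f$ is not a ridge function.

Let $\Pi$ be a two-dimensional subspace meeting $\operatorname{int}C$. Then $\Pi\cap C$ is generated by independent vectors $a,b\in\partial C$, and $\Pi\cap\operatorname{int}C$ consists of their strictly positive combinations. Neither vector lies in $\pm\operatorname{int}C$. Hence

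$$G(\alpha,\beta):=f(x+\alpha a+\beta b)-f(x)\qquad(\alpha,\beta\ge0)$$

is nonnegative and concave in each variable separately. It follows that $G(\alpha,\beta)/(\alpha\beta)$ is nonincreasing in each variable. As both variables tend to infinity, it converges to its infimum $\kappa_\Pi\ge0$. Thus the limit defining $q$ exists, and

$$q(\alpha a+\beta b)=\kappa_\Pi\,\alpha\beta\qquad(\alpha,\beta>0). \tag{3}$$

Every line meeting $\operatorname{int}C$ lies in such a subspace, so $q$ is a polynomial of degree at most two along it. On a box inside $\operatorname{int}C$, interpolation in one coordinate at a time shows that $q$ is a polynomial. Lines through the centre of the box extend this identity to all of $\operatorname{int}C$. Since $q(tu)=t^2q(u)$, the polynomial is a quadratic form, and (3) extends to all real $\alpha,\beta$.

If $q\ne0$, choose $u\in\operatorname{int}C$ with $q(u)>0$. Every two-dimensional subspace $\Pi$ containing $u$ has $\kappa_\Pi>0$. These subspaces cover the space, so (3) identifies $\{q>0\}$ as claimed. The form is indefinite on each of them. It is therefore negative on every nonzero vector $q$-orthogonal to $u$, and has exactly one positive eigenvalue. ∎

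**Corollary 6.** *Let $f$ be as in Theorem 5.*

- *(a) If $f$ is a polynomial, then it is quadratic and its Hessian has exactly one positive eigenvalue.*
- *(b) If $\Omega$ is a cone and $f>0$ is positively homogeneous of degree $d$, then $d\le2$. If $d=2$, then $f$ is a quadratic form with exactly one positive eigenvalue.*

*Proof.* In (a), a leading form of degree above two would vanish on the open set $\operatorname{int}C$, which is impossible. Since $f$ is not affine, $q$ is its nonzero quadratic part.

In (b), suppose that $d\ge2$ and $u\in\Omega$. The function $t\mapsto f(tu)$ is increasing and not concave, so $u\in\operatorname{int}C$. Since $f(x+tu)/t^2=t^{d-2}f(u+x/t)$ has a finite limit, $d=2$ and $f(u)=q(u)$. ∎

### 2.3. Objectives from barriers

Between degrees one and two there are many exact objectives. Let $\Lambda$ be a closed pointed convex cone with nonempty interior, and let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for it. We need the following facts, for $x\in\operatorname{int}\Lambda$ and $H=\nabla^2F(x)\succ0$ (Nesterov and Nemirovskii, 1994, Chapter 2):

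- $Hx=-\nabla F(x)$ and $\langle Hx,x\rangle=\nu$;
- $\langle\nabla F(x),u\rangle\le0$ for all $u\in\Lambda$;
- $x-v\in\operatorname{int}\Lambda$ whenever $\langle Hv,v\rangle<1$.

**Theorem 7.** *If $\nu>1$, then $f=\exp(-F/(\nu-1))$ is exact on $\operatorname{int}\Lambda$. It is homogeneous of degree $\nu/(\nu-1)$, and hence is not concave.*

*Proof.* The degree follows from $F(tx)=F(x)-\nu\log t$, and the second fact gives $\Lambda\subset C$. For $u\neq0$, put $a=\langle Hu,u\rangle$ and $b=\langle Hx,u\rangle$. The second derivative of $f$ at $x$ in direction $u$ is

$$\frac{f(x)}{(\nu-1)^2}\bigl(b^2-(\nu-1)a\bigr).$$

If this is positive, then $v=x-(b/a)u$ satisfies $\langle Hv,v\rangle=\nu-b^2/a<1$. Hence $(b/a)u=x-v\in\operatorname{int}\Lambda$, and $u\in\pm\operatorname{int}C$. Thus Theorem 4(d) holds. ∎

The standard barrier of the second-order cone has $\nu=2$. It gives the quadratic forms of Corollary 6(b), up to linear changes of variable and added free variables.

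For polynomial barriers we can also find the best exponent. Let $p$ be a hyperbolic form of degree $d\ge2$, positive on its hyperbolicity cone $\Omega$. By Gårding (1959), $\Omega$ is a convex component of $\{p>0\}$, and for $x\in\Omega$,

$$p(x+tu)=p(x)\prod_{i=1}^d(1+t\lambda_i),$$

where the $\lambda_i$ are real and are all positive exactly when $u\in\Omega$.

**Proposition 8.** *The function $p^\gamma$ is exact on $\Omega$ for $0<\gamma\le1/(d-1)$. If $\nabla p$ is nonzero somewhere on $\partial\Omega$, then it is exact for no larger $\gamma$.*

*Proof.* The factorisation gives $\Omega\subset C$. The second derivative of $p^\gamma$ at $x$ in direction $u$ has the sign of $\gamma(\sum_i\lambda_i)^2-\sum_i\lambda_i^2$. If $u\notin\pm\Omega$, at most $d-1$ of the $\lambda_i$ are positive and at most $d-1$ are negative. Cauchy–Schwarz then gives $(\sum_i\lambda_i)^2\le(d-1)\sum_i\lambda_i^2$, so Theorem 4(d) holds.

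For the converse, take $u\in\partial\Omega$ and $x\in\Omega$ with $\langle\nabla p(u),x\rangle\neq0$. Then $p(x+tu)$ is positive for $t\ge0$ and has degree $d-1$ in $t$. For $\gamma>1/(d-1)$, the closed function $p^\gamma$ grows superlinearly on this ray, so exactness would give $u\in\operatorname{int}C$. However, $x+C\subset\Omega$ implies $C\subset\overline\Omega$. Hence $\operatorname{int}C\subset\Omega$, a contradiction. ∎

The largest exponent for which $p^\gamma$ is concave is $1/d$, and exceeding it deepens the cuts. Suppose the incumbent has $p$-value $\tau>p(y)$. The requirement $h(x,y)\ge\tau^\gamma$ reads

$$\frac{\langle\nabla p(y),x-y\rangle}{p(y)}\ge\frac{(\tau/p(y))^\gamma-1}{\gamma},$$

and its right side strictly increases with $\gamma$. For example, D-optimal design over nonsingular $d\times d$ information matrices can use tangents of $\det^{1/(d-1)}$ in place of those of $\det^{1/d}$ or $\log\det$.

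## 3. Binary programs

We now use the maximum cardinality start $c=e$, and write $\sigma(x)=\langle e,x\rangle$. Closedness is not needed in this section. Any set of binary vectors is the set of binary points in its convex hull, so the feasible sets below can all be described by polyhedral constraints.

### 3.1. Binary quadratic problem

Let $f(x)=\frac12\langle Qx,x\rangle$, where $Q$ is any symmetric matrix. On binary points, $f$ agrees with

$$f_\rho(x):=\tfrac12\langle(Q-\rho I)x,x\rangle+\tfrac\rho2\,\sigma(x).$$

For binary $x$ and $y$, the tangent of $f_\rho$ is $h(x,y)+\frac\rho2\|x-y\|^2$, so a smaller $\rho$ tightens every cut. Concavity requires $\rho\ge\lambda_{\max}(Q)$ (Hammer and Rubin, 1970). Equality constraints are known to permit smaller penalties (Billionnet et al., 2009; Nohra et al., 2021). At fixed cardinality, it suffices that $\rho$ be at least

$$\mu:=\max\{\langle Qu,u\rangle:\|u\|=1,\ \sigma(u)=0\}.$$

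For nonnegative objectives, this value works without any equality constraint.

**Theorem 9.** *Let $\mathcal K\subset\{0,1\}^n\setminus\{0\}$, and suppose that $f\ge0$ on $\mathcal K$. For every $\rho\ge\mu$, the function $f_\rho$ satisfies* (V)*. Hence Algorithm 1 applied to $f_\rho$ solves* (P).

*Proof.* Put $R=Q-\rho I$, and note that $f_\rho\le0$ on $\{\sigma=0\}$. Let $x,z$ be as in (V) for $f_\rho$, and put $u=z-x$. Since the tangent at $x$ underestimates $f_\rho(z)$, we have $\langle Ru,u\rangle>0$. Hence $\sigma(u)\neq0$.

Take any $y$ with $\sigma(y)>0$ and $f_\rho(y)\ge0$, and let $t=\sigma(y)/\sigma(u)$. Then $\sigma(y-tu)=0$, so

$$t\langle\nabla f_\rho(y),u\rangle=f_\rho(y)-f_\rho(y-tu)+\tfrac{t^2}{2}\langle Ru,u\rangle>0 .$$

Thus $\langle\nabla f_\rho(y),u\rangle$ has the sign of $\sigma(u)$. This applies to $y=z$, where

$$\langle\nabla f_\rho(z),u\rangle=f_\rho(z)-f_\rho(x)+\tfrac12\langle Ru,u\rangle>0 .$$

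Therefore $\sigma(u)>0$, and $\langle\nabla f_\rho(y),u\rangle>0$ for all $y\in\mathcal K$. ∎

This covers every quadratic knapsack problem with nonnegative profits. For the adjacency matrix of a regular graph, it lowers the penalty from the degree to the second eigenvalue. For distinct Euclidean locations, $\mu<0$ (Schoenberg, 1937). The choice $\rho=0$ then recovers the result of Bui et al. (2023), and $\rho=\mu$ tightens each of their cuts at every other binary point.

The gain can be exponential. Take $n$ locations at mutual distance one, with the constraint $\sigma(x)\le r$ for some $2\le r\le n$. For $\rho=0$, all iterates have cardinality $r$, because the gradients there are positive. On that layer $h(x,y)=\binom r2+\frac12\|x-y\|^2$, so all $\binom nr$ points must be visited. For $\rho=\mu=-1$ we have $f_\rho=(\sigma^2-\sigma)/2$, and one iteration suffices.

### 3.2. Higher-order max-sum problem

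Suppose each set $T$ of $d$ locations has a spread $q_T\ge0$, such as a distance or the area of a triangle, and let

$$f(x)=\sum_{|T|=d}q_T\prod_{i\in T}x_i .$$

We allow several copies of each location, with spread zero for sets containing two copies of the same one. A vector $x\in\mathbb Z^n_+$ then represents the binary vector that selects the first $x_i$ copies of location $i$. Objective values, tangents and cardinalities agree in the two descriptions.

**Theorem 10.** *Let $d\ge2$ and $f\neq0$. Algorithm 1 solves* (P) *for every finite $\mathcal K\subset\mathbb Z_+^n\setminus\{0\}$ if and only if $d=2$ and the Hessian $Q$ satisfies $\langle Qu,u\rangle\le0$ whenever $\sigma(u)=0$.*

*Proof.* For sufficiency, the proof of Theorem 9 with $\rho=0$ uses only that $\sigma>0$ and $f\ge0$ on $\mathcal K$.

For necessity, we first find a line in the open orthant on which $\sigma$ is constant and $f$ is not concave. If $d=2$ and the condition fails, this is immediate. Also, $f$ is not a ridge function, because a nonzero symmetric matrix with zero trace has rank at least two. If $d\ge3$, set all variables outside one monomial to zero. We may then assume $f=x_1\cdots x_d$, which is not a ridge function, and use the line $(t,t,1-2t,1,\dots,1)$.

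Lemma 2 gives a rising pair with $\sigma(z)=\sigma(x)$. As in the analytic case of Theorem 4, perturb $z$ so that $\sigma(z)<\sigma(x)$ and the two gradients are independent. Lemma 3 gives a triple satisfying (1). These inequalities are strict and invariant under common positive scaling, so the triple can be made rational and then integral. ∎

Thus the algorithm is not exact for sums of triangle areas or of higher-dimensional simplex volumes. A norm satisfies the condition for all sets of locations exactly when it embeds isometrically in $L_1$ (Bretagnolle et al., 1966). The Euclidean result therefore extends to these norms and to no others.

### 3.3. Euclidean max-sum problem

For Euclidean distances, $\sqrt f$ is concave on the orthant, so Algorithm 1 might appear to be ordinary outer approximation in disguise. We show that it can be stronger, and determine by how much.

Let $f^*$ be the optimal value of (P). Let $\chi$ be the least number of convex subsets of $\operatorname{conv}\mathcal K$ that cover $\mathcal K$ and on each of which $f\le f^*$. Suppose $\phi$ is strictly increasing and $\phi\circ f$ is concave. Each tangent $\ell$ of $\phi\circ f$ gives one such set, namely $\{\ell\le\phi(f^*)\}$. A proof of optimality therefore needs at least $\chi$ of these tangents, wherever they are taken. Likewise, a branch and bound tree that bounds nodes by the continuous maximum of $f$ needs at least $\chi$ leaves.

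The lower bound below uses the familiar device of points whose midpoints are forbidden; compare the hiding sets of Kaibel and Weltge (2015).

**Theorem 11.**

- *(a) If* (V) *holds and Algorithm 1 stops at iteration $N$, then $\chi\le1+\binom N2$.*
- *(b) For every $m\ge2$, there is a Euclidean max-sum problem with distinct locations for which $N\le2m+1$ under every tie-breaking rule, while $\chi\ge m^2$.*

*Proof.* (a) Consider the sets

$$D_{k,g}=\{z\in\operatorname{conv}\mathcal K:\ h(z,x^k)\le f^*,\ \langle g,z-x^k\rangle\le0\},$$

where $(k,g)=(0,c)$, or $g=\nabla f(x^j)$ with $0\le j<k<N$. These gradients are nonzero, since a zero gradient at $x^j$ stops the algorithm by iteration $j+1$. By (V), none of the sets contains a point with $f>f^*$.

Let $z\in\mathcal K$. At termination, $h(z,x^k)\le f^*$ for some $k<N$. If $k=0$, then $z\in D_{0,c}$. Otherwise choose $j<k$ attaining $\theta_k(z)$. Then

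$$h(z,x^j)=\theta_k(z)\le\theta_k(x^k)\le h(x^k,x^j),$$

so $z\in D_{k,\nabla f(x^j)}$. These $1+\binom N2$ sets therefore cover $\mathcal K$.

(b) Take regular simplices $a_1,\dots,a_m$ and $b_1,\dots,b_m$ with unit edges, centred at the origin in orthogonal subspaces. Then

$$\delta:=\|a_i-b_j\|=\sqrt{1-1/m}<1-\tfrac1{2m}.$$

Put $t=8m$, $A=16m^2$, $B=A+1$ and $M=A+t+2$. Since $A\delta<A-t$,

$$MA\delta<M(A-t)=B^2-(t+1)^2<B^2. \tag{4}$$

Use copies as in Section 3.2, and write $[v]$ for the unit vector of location $v$. Let $\mathcal K$ consist of

$$\alpha_i=M[a_i],\qquad\beta_j=B[b_j],\qquad z_{ij}=t[a_i]+A[b_j],\qquad z^*=(t+1)[a_1]+A[b_1],$$

for $1\le i,j\le m$. Call the last two types *mixed*. The objective values of the four types are $0$, $0$, $At\delta$ and $f^*=A(t+1)\delta$.

The tangent at any $y=\alpha_i$ or $y=\beta_j$ is $\langle Qy,\cdot\rangle$. Once such a point has been visited, its model value $\theta_k$ is zero. The run has three phases.

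1. The starting point is some $\alpha_i$, since these have the largest cardinality. While only such points have been visited, each unvisited one has model value $M^2$. Every $\beta_j$ and every mixed point has model value at most $M(A+t+1)<M^2$. Hence all the $\alpha_i$ are visited first.
2. Every mixed point now has model value at most $MA\delta$, by the tangent at its own $\alpha_i$. Until a mixed point is visited, each unvisited $\beta_j$ has model value at least $\min\{MB\delta,B^2\}$. This is larger by (4), so all the $\beta_j$ are visited next.
3. The tangent at $\beta_j$ gives $\theta_{2m}(z_{ij})\le Bt\delta<f^*$, because $t<A$. Also $\theta_{2m}(z^*)=B(t+1)\delta>f^*$. Hence $x^{2m}=z^*$, and the algorithm stops at the next iteration.

For $(i,j)\neq(k,l)$, since $t^2/4=A$,

$$f\Bigl(\frac{z_{ij}+z_{kl}}2\Bigr)=At\delta+\frac{t^2}4\mathbf 1_{i\ne k}+\frac{A^2}4\mathbf 1_{j\ne l}\ \ge\ At\delta+A\ >\ f^* .$$

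A convex set on which $f\le f^*$ thus contains at most one $z_{ij}$, and $\chi\ge m^2$.

The midpoint inequalities and the comparisons that determine the three phases are strict. They persist when the copies are moved slightly to make all locations distinct. ∎

## 4. Conclusion and future work

Among objectives with closed superlevel sets, the cutting plane algorithm is exact precisely for those that are monotone or concave on every line. The nonconcave members of this class include a function for each logarithmically homogeneous self-concordant barrier with parameter above one. Apart from ridge functions, quadratic forms with one positive eigenvalue have the largest possible degree. For binary programs, the same mechanism permits a smaller diagonal penalty and can save a square root in the number of cuts over every concave rescaling.

We have not tested the smaller penalty or the deeper determinant cuts numerically, and their effect on benchmark instances remains to be measured. Two theoretical questions also remain. The first is to find the largest degree of a closed, exact, homogeneous objective on a given cone. The second is to characterise exactness on a fixed binary cube without repeated locations, where only finitely many directions matter.
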